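\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\begin{document}

\title{Optimal identification of reaction-diffusion dynamics from finitely many non-local measurements with structured noise of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the leading eigenvalues and amplitudes of an unknown reaction-diffusion equation from $2N$ samples of one non-local output. The unmodelled modes act as structured noise. Previous guarantees are of first order in this noise, or require it to be a single small mode. We construct an estimator whose actual error obeys the first-order bound, up to a constant, for infinitely many unmodelled modes of arbitrary signs and total size, and we prove a matching lower bound on the eigenvalue error of every estimator. On a window $[0,T]$, with eigenvalues $\lambda_j\sim\kappa j^2$, the local minimax error of a fixed eigenvalue is $e^{-(\kappa T/3+o(1))N^2}$ on the uniform grid and $e^{-(\kappa T+o(1))N^2}$ for the best sampling times. The recovery is also Lipschitz stable under unstructured sensor noise, uniformly in $N$.
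\end{abstract}

\section{Introduction and Considered Model}
Modal control of reaction-diffusion equations \cite{Chr} and inverse Sturm--Liouville algorithms \cite{RS} both take the leading eigenvalues of the spatial operator as their input. If the operator is unknown, these have to be extracted from data. Consider
\begin{equation}\label{eq:pde}
z_t=(p(x)z_x)_x+q(x)z,\qquad z(0,t)=z(1,t)=0,\qquad y(t)=\int_0^1c(x)z(x,t)\,dx,
\end{equation}
where $p>0$ and $q$ are unknown smooth functions on $[0,1]$ and $c,z(\cdot,0)\in L^2(0,1)$. The output is an infinite sum $y(t)=\sum_jy_je^{-\lambda_jt}$, of which $2N$ samples with step $\Delta$ are available.

Katz, Giordano and Batenkov \cite{KGB} fit $N$ exponentials to the samples exactly and regard the remaining modes, the \emph{tail}, as structured noise of size $\epsilon$. For a finite tail they prove that the fit exists when $\epsilon$ is small. Their main theorem bounds the $\epsilon$-derivatives at $\epsilon=0$ of the errors in $(\lambda_n,y_n)$ by $O(\Delta^{-1}e^{-\rho\Delta})$ as $\Delta\to\infty$, provided $N>N^*(\rho)$. The limit $N\to\infty$ is treated in \cite{KGBdelay}. The strongest results known to us are in \cite{KBG}. There, for $N$ leading amplitudes bounded above and below, the first-order condition numbers are $O(e^{-\Gamma\Delta N^3})$ as $N\to\infty$, for some $\Gamma>0$, also when $N\Delta$ is fixed. Prony's method is shown to attain such bounds if the tail is \emph{one small mode}, and longer tails are left open \cite[Remark 2]{KBG}. Optimality is understood there as agreement with the first-order bounds. For positive amplitudes, Prony's method is the Lanczos algorithm and the Kaniel--Paige--Saad bounds apply \cite{Saad,Wag,OSU}, but the amplitudes in \eqref{eq:pde} have arbitrary signs.

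A small tail is a strong requirement. In \cite{KGB} it comes from a sensor that nearly lies in the span of $N$ eigenfunctions of the unknown operator. We remove this requirement. Our results are the following.
\begin{enumerate}
\item For the exact fit of \cite{KGB} we give an explicit existence threshold and a uniform remainder in the first-order expansion, for tails of any length (Theorem \ref{th:fit}). This settles the case left open in \cite{KBG}. For larger tails the fit may not exist.
\item Our main result, Theorem \ref{th:main}, gives a regularized estimator that attains the first-order bounds for \emph{infinite tails of arbitrary size}. No lower bound is imposed on any amplitude except the one being recovered.
\item On a fixed window, the estimator can be tuned with no knowledge of the system. Under arbitrary sensor noise of size $\delta$ its error is $O(\delta)$, as soon as $N$ exceeds an explicit multiple of $\sqrt{\log(1/\delta)}$ (Theorem \ref{th:window}).
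\item We prove lower bounds for \emph{all} estimators, by constructing pairs of systems \eqref{eq:pde} with identical samples (Theorems \ref{th:lowgrid} and \ref{th:lowall}). They determine the minimax error exponent and show that the best choice of sampling times triples it (Corollary \ref{cor}).
\end{enumerate}

The estimator is a weighted, regularized version of Capon's minimum variance method \cite{Capon}, combined with an extrapolation in the spirit of \cite{SAB}. Its analysis borrows the device of multiplying by the true denominator from Pad\'e theory \cite{Nut}. The filter in the proof of Theorem \ref{th:window} is a discrete analogue of the biorthogonal families of \cite{FR}. All statements assume exact arithmetic.

\section{Preliminaries}
Write $[N]=\{1,\dots,N\}$. The letter $C$ denotes positive constants that may change from line to line. The Dirichlet operator $h\mapsto-(ph')'-qh$ has simple eigenvalues $\lambda_1<\lambda_2<\cdots$ and orthonormal eigenfunctions $\psi_j$. By \cite{FP} and \cite[Proposition 1]{KGB}, there is $\upsilon>0$ such that
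\begin{equation}\label{eq:gap}
\lambda_j=\kappa j^2+O(1),\quad \kappa:=\pi^2\Big(\int_0^1p^{-1/2}\Big)^{-2},\qquad \lambda_j-\lambda_i\ge\upsilon(j^2-i^2)\quad(j>i).
\end{equation}
The amplitudes are $y_j=c_jz_j(0)$, where $c_j=\langle c,\psi_j\rangle$ and $z_j(0)=\langle z(\cdot,0),\psi_j\rangle$. Hence $\sum_j|y_j|\le\|c\|_{L^2}\|z(\cdot,0)\|_{L^2}$. When $c_n\neq0$ is known, an estimate of $y_n$ gives one of $z_n(0)$.

\begin{prop}\label{prop:real}
Change finitely many of the real pairs $(\lambda_j,y_j)$, keeping the exponents strictly increasing. The resulting sum is the output of a system \eqref{eq:pde} with the same $p$, in which every nonzero $c_j$ is unchanged.
\end{prop}
\begin{proof}
The Liouville transformation depends only on $p$ and reduces the operator to $-d^2/d\xi^2+V$ with $V$ smooth. By \cite[Ch.~6]{PT}, one Dirichlet eigenvalue can be moved anywhere between its neighbours, with all others fixed, by subtracting from $V$ twice the second logarithmic derivative of a positive Wronskian of solutions. This preserves smoothness, and finitely many such moves give the required spectrum. Now define $c$ and $z(\cdot,0)$ by their coefficients in the new eigenbasis.
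\end{proof}

Let $\phi_j=e^{-\lambda_j\Delta}$. The Lagrange and Hermite bases on $\phi_1,\dots,\phi_N$ are
\[
L_n(u)=\prod_{j\in[N]\setminus\{n\}}\frac{u-\phi_j}{\phi_n-\phi_j},\qquad \tilde H_n=(u-\phi_n)L_n^2,\qquad H_n=L_n^2-2L_n'(\phi_n)\tilde H_n .
\]
Our bounds are expressed through
\[
\ell_n=|L_n(0)|,\qquad D_n=1+\sum_{j\in[N]\setminus\{n\}}\frac{\phi_n}{|\phi_n-\phi_j|},\qquad S_n=\sum_{j=n+1}^N(\lambda_j-\lambda_n).
\]
Comparing factors, and using $\prod|1+v_j|\ge1-\sum|v_j|$, we have
\begin{equation}\label{eq:L}
|L_n(x)|\le\ell_n\quad(0\le x\le\phi_{N+1}),\qquad |L_n(\zeta)|\ge1-D_n|\zeta/\phi_n-1|\quad(\zeta\in\mathbb C).
\end{equation}

\begin{lemma}\label{lem:size}
Let $N\Delta\ge\tau>0$. With $C$ depending only on $\upsilon\tau$, for all $n\in[N]$:
\begin{enumerate}
\item[(i)] $0\le\log\ell_n+\Delta S_n\le C\min\{N/n,\sqrt N\}$;
\item[(ii)] $D_n\le C(N+1-n)$ and $\sum_{j\le N}D_j\ell_j^2\le C$;
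\item[(iii)] $|L_n(\phi_{N+1})|\ge\ell_n/C$ and $\prod_{j\le N}(1+2\phi_N/\phi_j)\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a=\upsilon\tau$ and $x_j=\Delta|\lambda_j-\lambda_n|$. By \eqref{eq:gap}, $x_j\ge ai\max\{n,i\}/N$, where $i=|j-n|$. Thus
\[
\log\ell_n+\Delta S_n=\sum_{j\in[N]\setminus\{n\}}-\log(1-e^{-x_j})\le2\int_0^\infty-\log\big(1-e^{-ax\max\{n,x\}/N}\big)dx,
\]
and (i) follows by rescaling $x$.

Next, $\phi_n/|\phi_n-\phi_j|=\mathbf 1_{j>n}+(e^{x_j}-1)^{-1}$. The second terms sum to at most $C$ if $n\ge N/2$, and always to at most $2\sum_iN/(ai^2)$. This bounds $D_n$. With $m=N-n$ we have $\Delta S_n\ge\frac aN\sum_{i\le m}i(2n+i)\ge am^2/3$ and $N/n\le m+1$. So $\ell_n\le e^{-am^2/3+C(m+1)}$, which completes (ii).

Finally, $|L_n(\phi_{N+1})|=\ell_n\prod_{j\in[N]\setminus\{n\}}(1-\phi_{N+1}/\phi_j)$, and $\phi_k/\phi_j\le e^{-a(k-j)}$ for $j\le N\le k$. This gives (iii).
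\end{proof}

\section{The Identification Objective}
\subsection{Measurements and standing assumption}
The data are the real numbers
\begin{equation}\label{eq:data}
m_k=\sum_{j=1}^\infty y_j\phi_j^k+w_k,\qquad |w_k|\le\delta,\qquad k=0,\dots,2N-1,
\end{equation}
where $w_k$ is arbitrary sensor noise. The model of \cite{KGB} has $\delta=0$ and finitely many nonzero $y_j$. We absorb its factor $\epsilon$ into the tail amplitudes.

\begin{assumption}\label{as}
Numbers $r,\epsilon>0$ and $\delta\ge0$ are given such that \eqref{eq:data} holds and, for some $M\le N$, we have $\phi_{M+1}\le r$ and $\sum_{j>M}|y_j|\le\epsilon$.
\end{assumption}
Every system \eqref{eq:pde} satisfies Assumption \ref{as} for suitable $r$ and $\epsilon$.

\subsection{Reconstruction criterion and considered regimes}
For a polynomial $P=\sum_kP_ku^k$, let $|P|_\varrho^2=\sum_k|P_k|^2\varrho^{2k}$ be its mean square on the circle $|u|=\varrho$. Set
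\[
\|P\|^2=2\epsilon|P|_{2r}^2+2N^2\delta|P|_1^2,\qquad \|P\|_0^2=2\epsilon|P|_{2r}^2+2\delta|P|_1^2 .
\]
Let $\mathcal L$ be the linear functional with $\mathcal L(u^k)=m_k$ for $k<2N$. For $\deg R\le N$, let
\[
\operatorname{res}(R)^2=\sum_{k=0}^{N-1}\frac{|\mathcal L(u^kR)|^2}{\|u^k\|_0^2}=\max_{Q\ne0,\ \deg Q<N}\frac{|\mathcal L(RQ)|^2}{\|Q\|_0^2}.
\]

\begin{definition}
For $\zeta\in\mathbb C$ define
\[
J(\zeta)=\min\big\{\operatorname{res}(R)^2+\|R\|^2:\ \deg R\le N,\ R(\zeta)=1\big\},\qquad
\hat F(\zeta)=\mathcal L\Big(\frac{1-R_\zeta(u)^2}{\zeta-u}\Big),
\]
where $R_\zeta$ is the minimizer.
\end{definition}
Both functions are explicit and continuous. If $G$ is the positive definite matrix of the quadratic form being minimized and $v=(1,\zeta,\dots,\zeta^N)^\top$, then $J(\zeta)=1/(v^\top G^{-1}\bar v)$ and $R_\zeta$ has coefficient vector $J(\zeta)G^{-1}\bar v$. Prony's method solves $\operatorname{res}(R)=0$ instead. We will show that $J$ peaks near the nodes $\phi_n$ and that $\hat F$ approximates
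\[
F(\zeta)=\sum_{j=1}^\infty\frac{y_j}{\zeta-\phi_j},
\]
whose residues are the amplitudes. The condition $N\Delta\ge\tau$ covers all three regimes of \cite{KBG}:
\begin{equation}\label{eq:reg}
N\text{ fixed},\ \Delta\to\infty;\qquad \Delta\text{ fixed},\ N\to\infty;\qquad N\Delta\text{ fixed},\ N\to\infty .
\end{equation}

\section{Identification Problem: Nonlinear Analysis}
\subsection{The exact fit}
\begin{theorem}\label{th:fit}
There are absolute constants $\chi_0,C>0$ with the following property. Let $\delta=0$, $y_1\cdots y_N\neq0$, $\sum_{k>N}|y_k|\le\epsilon$ and
\[
\chi:=\epsilon\sum_{j\le N}D_j\ell_j^2/|y_j|\le\chi_0 .
\]
Then the equations $\sum_{j\le N}\check y_j\check\phi_j^k=m_k$, $0\le k<2N$, have exactly one complex solution up to permutation. It is real, $\check\phi_j=e^{-\check\lambda_j\Delta}$ with $\check\lambda_1<\dots<\check\lambda_N$, and for all $n\in[N]$
\begin{equation}\label{eq:fit}
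\Big|\check\lambda_n-\lambda_n+\sum_{k>N}\frac{y_k\tilde H_n(\phi_k)}{\Delta y_n\phi_n}\Big|\le C\chi\frac{\epsilon\ell_n^2}{\Delta|y_n|},\qquad
\Big|\check y_n-y_n-\sum_{k>N}y_kH_n(\phi_k)\Big|\le C\chi\,\epsilon D_n\ell_n^2 .
\end{equation}
The two sums have modulus at most $\epsilon\ell_n^2/(\Delta|y_n|)$ and $2\epsilon D_n\ell_n^2$, respectively.
\end{theorem}
\begin{proof}
The last claim follows from \eqref{eq:L} and $\phi_n|L_n'(\phi_n)|\le D_n-1$. Starting from $(a_j,x_j)=(y_j,\phi_j)$ at $s=0$, solve
\[
a_j'(s)=\sum_{k>N}y_kH_j^s(\phi_k),\qquad a_j(s)x_j'(s)=\sum_{k>N}y_k\tilde H_j^s(\phi_k),\qquad j\in[N],
\]
where the superscript $s$ refers to the nodes $x_j(s)$. By Hermite interpolation, $\frac d{ds}\sum_ja_jf(x_j)=\sum_{k>N}y_kf(\phi_k)$ whenever $\deg f<2N$. So the value at $s=1$, if it is reached, is a solution.

Put $v_j=x_j/\phi_j-1$ and $\sigma=\sum_j(D_j|v_j|+|a_j/y_j-1|)$, and suppose $\sigma\le1/2$. Then $x_j-x_i=(\phi_j-\phi_i)(1+e_{ij})$, where for each $j$
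\[
\sum_{i\ne j}|e_{ij}|\le\sum_{i\ne j}\frac{|v_j|\phi_j+|v_i|\phi_i}{|\phi_j-\phi_i|}\le\sigma .
\]
In particular the nodes remain positive and ordered. For $x\in[0,\phi_{N+1}]$ we have $|x/\phi_i-1|\le1$, so with absolute constants
\[
L_j^s(x)=\prod_{i\ne j}\frac{\phi_i}{\phi_j-\phi_i}\cdot\frac{x/\phi_i-1-v_i}{1+e_{ij}}=L_j(x)+O(\sigma\ell_j),\qquad
\phi_j(L_j^s)'(x_j)=\phi_jL_j'(\phi_j)+O(\sigma D_j).
\]
It follows that
\[
v_j'=\sum_{k>N}\frac{y_k\tilde H_j(\phi_k)}{y_j\phi_j}+O\Big(\frac{\sigma\epsilon\ell_j^2}{|y_j|}\Big),\qquad a_j'=\sum_{k>N}y_kH_j(\phi_k)+O(\sigma\epsilon D_j\ell_j^2).
\]
Hence $\sigma(s)\le C\chi$ for $s\le1$, as long as $\sigma\le1/2$. For small $\chi_0$ the solution therefore stays in a compact set up to $s=1$. Integrating the last display and using $-\Delta(\check\lambda_n-\lambda_n)=v_n(1)+O(v_n(1)^2)$ gives \eqref{eq:fit}.

Two solutions differ by a measure with at most $2N$ atoms that annihilates all polynomials of degree below $2N$. Such a measure is zero, which proves uniqueness.
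\end{proof}

\begin{remark}
The sums in \eqref{eq:fit} are the first-order terms of \cite{KGB}. By Lemma \ref{lem:size}, the hypothesis holds if $N\Delta\ge\tau$ and $\epsilon\le C^{-1}\min_{j\le N}|y_j|$, and $\ell_n^2=e^{-2\Delta S_n+O(\sqrt N)}$. Thus the errors decay exponentially in $\Delta$ for every $n<N$, with no condition $N>N^*$. The Hankel matrix $(m_{i+k})_{i,k<N}$ is invertible, being that of $N$ distinct nodes with nonzero weights. So Prony's method returns this solution for a tail of any length.
\end{remark}

\begin{remark}
Smallness cannot be dropped from Theorem \ref{th:fit}. Let $y_1=\dots=y_N=1$ and $b=(L_j(\phi_{N+1}))_{j\le N}$, and take the single tail mode $y_{N+1}=-1/|b|^2$. Here $|y_{N+1}|\le1$, since $b_N\ge1$. In the Lagrange basis the Hankel form is $I+y_{N+1}bb^\top$, which is singular. An exact fit would then have at most $N-1$ atoms. It would differ from the true measure by a nonzero measure with at most $2N$ atoms and $2N$ vanishing moments, which is impossible.
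\end{remark}

\subsection{Tails of arbitrary size}
The main result rests on two auxiliary statements. Under Assumption \ref{as}, write $\mathcal L(f)=\sum_{j\le M}y_jf(\phi_j)+\mathcal E(f)$, where $\mathcal E(f)=\sum_{j>M}y_jf(\phi_j)+\sum_kw_kf_k$.

\begin{lemma}\label{lem:norm}
(i) If $\deg R\le N$ and $\deg Q<N$, then $|\mathcal E(RQ)|\le\|R\|\,\|Q\|_0$.

(ii) If $\deg f\le N$, $f(\zeta)=0$ and $|\zeta|\ge4r$, then $\|f/(\zeta-u)\|_0\le2\|f\|/|\zeta|$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\max_{[0,r]}|P|\le\sqrt{4/3}\,|P|_{2r},\qquad \sum_k|P_k|\le\sqrt{1+\deg P}\,|P|_1 .
\end{equation}
So $|\mathcal E(RQ)|\le2\epsilon|R|_{2r}|Q|_{2r}+2N\delta|R|_1|Q|_1\le\|R\|\,\|Q\|_0$.

If $\deg f\le d$ and $f(\zeta)=0$, the quotient $Q=f/(\zeta-u)$ has coefficients
$Q_k=\sum_{i\le k}f_i\zeta^{i-k-1}=-\sum_{i>k}f_i\zeta^{i-k-1}$ for $0\le k<d$. Use the first formula if $|\zeta|\ge1$ and the second otherwise. Either is a convolution with at most $d$ numbers of modulus at most $1/|\zeta|$. Hence
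\begin{equation}\label{eq:div}
|Q|_1\le\frac d{|\zeta|}|f|_1,\qquad\sum_k|Q_k|\le\frac d{|\zeta|}\sum_k|f_k| .
\end{equation}
Also $|Q|_{2r}\le2|f|_{2r}/|\zeta|$, because $|\zeta-u|\ge|\zeta|/2$ on $|u|=2r$. Taking $d=N$ proves (ii).
\end{proof}

\begin{prop}\label{prop:key}
Let Assumption \ref{as} hold, and let $\Omega\ne0$ be any polynomial of degree at most $N$ that vanishes at $\phi_1,\dots,\phi_M$. Then
\begin{align}
J(\zeta)&\le2\|\Omega\|^2/|\Omega(\zeta)|^2&&\text{if }\Omega(\zeta)\ne0,\label{eq:up}\\
J(\phi_n)&\ge|y_n\phi_n\Omega'(\phi_n)|^2/(8\|\Omega\|^2)&&\text{if }\phi_n\ge4r,\label{eq:low}\\
|\zeta|\,|\hat F(\zeta)-F(\zeta)|&\le10\|\Omega\|^2/|\Omega(\zeta)|^2+2N\delta&&\text{if }\Omega(\zeta)\neq0,\ |\zeta|\ge4r.\label{eq:F}
\end{align}
\end{prop}
\begin{proof}
Let $W=\Omega/\Omega(\zeta)$. Since $\mathcal L(WQ)=\mathcal E(WQ)$, Lemma \ref{lem:norm}(i) gives $\operatorname{res}(W)\le\|W\|$. This proves \eqref{eq:up}.

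If $\phi_n\ge4r$, then $n\le M$. Take $R=R_{\phi_n}$ and $Q=\Omega/(u-\phi_n)$. Then $y_n\Omega'(\phi_n)=\mathcal L(RQ)-\mathcal E(RQ)$, so by Lemma \ref{lem:norm}
\[
|y_n\Omega'(\phi_n)|\le(\operatorname{res}(R)+\|R\|)\|Q\|_0\le\sqrt{2J(\phi_n)}\cdot2\|\Omega\|/\phi_n .
\]
This is \eqref{eq:low}.

For \eqref{eq:F}, take $R=R_\zeta$. By \eqref{eq:up}, both $\operatorname{res}(R)$ and $\|R\|$ are at most $\sqrt2\|W\|$. Split
\[
\frac{1-R^2}{\zeta-u}=U+RQ,\qquad U=\frac{1-RW}{\zeta-u},\qquad Q=\frac{W-R}{\zeta-u}.
\]
Lemma \ref{lem:norm}(ii) gives $|\zeta|\,|\mathcal L(RQ)|\le2\operatorname{res}(R)\|W-R\|\le(4+2\sqrt2)\|W\|^2$. Since $W(\phi_j)=0$ for $j\le M$,
\[
\mathcal L(U)-F(\zeta)=-\sum_{j>M}y_j\frac{R(\phi_j)W(\phi_j)}{\zeta-\phi_j}+\sum_kw_kU_k .
\]
By \eqref{eq:cs}, and \eqref{eq:div} with $d=2N$,
\[
|\zeta|\,|\mathcal L(U)-F(\zeta)|\le\tfrac{16}9\epsilon|R|_{2r}|W|_{2r}+2N\delta\big(1+(N+1)|R|_1|W|_1\big)\le2\|R\|\,\|W\|+2N\delta .
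\]
Add the two bounds and use $4+4\sqrt2<10$.
\end{proof}

\begin{theorem}[Main result]\label{th:main}
Let Assumption \ref{as} hold with $M=N$, and let $y_n\ne0$ and $\phi_n\ge8r$. Let $I\subset(0,\infty)$ be a compact interval containing $\phi_n$, let $\nu=\min_I|L_n|$, and let $0<h\le1/(4D_n)$. For any maximizer $\gamma$ of $J$ on $I$, define
\[
\hat\lambda_n=-\frac{\log\gamma}\Delta,\qquad\hat y_n=\frac1{2\pi i}\oint_{|\zeta-\gamma|=h\gamma}\hat F(\zeta)\,d\zeta .
\]
If
\begin{equation}\label{eq:X}
X_n:=2\ell_n^2\Big[\epsilon\prod_{j\le N}\Big(1+\frac{2r}{\phi_j}\Big)^2+N^2\delta\prod_{j\le N}\Big(1+\frac1{\phi_j}\Big)^2\Big]\le\frac{\nu h|y_n|}{16},
\end{equation}
then
\begin{equation}\label{eq:main}
|\hat\lambda_n-\lambda_n|\le\frac{5X_n}{\Delta|y_n|},\qquad|\hat y_n-y_n|\le\frac{214X_n}h+N\delta .
\end{equation}
In particular, if in addition $\delta=0$, $N\Delta\ge\tau$, $r\le\phi_N$ and $h=1/(4C(N+1-n))$ with $C$ from Lemma \ref{lem:size}, then
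\begin{equation}\label{eq:sharp}
|\hat\lambda_n-\lambda_n|\le C'\frac{\epsilon\ell_n^2}{\Delta|y_n|},\qquad|\hat y_n-y_n|\le C'(N+1-n)\,\epsilon\ell_n^2,
\end{equation}
where $C'$ depends only on $\upsilon\tau$.
\end{theorem}
\begin{proof}
Take $\Omega=\prod_{j\le N}(u-\phi_j)$. We have $|\Omega|_\varrho\le\prod_j(\phi_j+\varrho)$ and $\prod_j\phi_j=\ell_n\phi_n|\Omega'(\phi_n)|$. Therefore
\[
\|\Omega\|^2\le X_n|\phi_n\Omega'(\phi_n)|^2,\qquad\frac{\|\Omega\|^2}{|\Omega(\zeta)|^2}\le\frac{X_n}{|\zeta/\phi_n-1|^2|L_n(\zeta)|^2}.
\]
As $J(\gamma)\ge J(\phi_n)$, the bounds \eqref{eq:up} and \eqref{eq:low} yield
\[
|\gamma/\phi_n-1|\,|L_n(\gamma)|\le4X_n/|y_n| .
\]
By \eqref{eq:X}, $|\gamma/\phi_n-1|\le h/4\le1/16$, and then $|L_n(\gamma)|\ge15/16$ by \eqref{eq:L}. Using the last display again, $|\log(\gamma/\phi_n)|\le(16/15)^2\,4X_n/|y_n|$. This gives the first bound in \eqref{eq:main}.

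On the disc $|\zeta-\gamma|\le h\gamma$ we have $|\zeta/\phi_n-1|\le2h$, so $|\zeta|\ge4r$ and $|L_n(\zeta)|\ge1/2$. Thus $\phi_n$ is the only pole of $F$ in the disc. On its boundary, $|\zeta/\phi_n-1|\ge h/2$ and $|\zeta|\ge3\gamma/4$. By \eqref{eq:F},
\[
|\hat y_n-y_n|\le\frac{4h}3\Big(\frac{160X_n}{h^2}+2N\delta\Big),
\]
which gives the second bound. Finally, \eqref{eq:sharp} follows from Lemma \ref{lem:size}(ii) and (iii).
\end{proof}

\begin{remark}
In the setting of \eqref{eq:sharp}, the hypotheses eventually hold in each regime \eqref{eq:reg}, for every fixed $n<N$ with $y_n\ne0$ and \emph{every} fixed $\epsilon$. Indeed, $\phi_n/r\to\infty$. Let $I$ be the image under $\lambda\mapsto e^{-\Delta\lambda}$ of a fixed compact interval containing $\lambda_n$ and no other eigenvalue. By concavity of $1-e^{-x}$, the $j$th factor of $|L_n(e^{-\Delta\lambda})|$ is at least $\min\{1,|\lambda_j-\lambda|/|\lambda_j-\lambda_n|\}$, times $e^{-\Delta(\lambda_j-\lambda_n)}$ if $j>n$. By \eqref{eq:gap}, $\nu\ge C^{-1}e^{-\Delta S_n}$ with $C$ independent of $N$ and $\Delta$. So $X_n/(\nu h)\le CN\epsilon\,e^{-\Delta S_n+C\sqrt N}\to0$.
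\end{remark}

\subsection{A fixed window with sensor noise}
The bound \eqref{eq:sharp} uses prior information: an interval isolating $\lambda_n$, a bound on the tail, and a number between $\lambda_N$ and $\lambda_{N+1}$. On a fixed window, the optimal exponent can be reached without any of these.

Fix $0\le t_0<T$ and sample at the times $t_0+k\Delta$, with $\Delta=(T-t_0)/(2N-1)$. This is \eqref{eq:data} with amplitudes $y_je^{-\lambda_jt_0}$. Given a noise bound $\delta\in(0,1)$, set
\[
T_*=\frac{T+2t_0}3,\qquad\Lambda=N^{3/2}+\frac{\log(1/\delta)}{T_*},\qquad r=e^{-\Delta\Lambda},\qquad\epsilon=Ne^{-t_0\Lambda},
\]
and proceed as follows.
\begin{enumerate}
\item Let $\mathcal S=\{\lambda\in\mathbb R:J(e^{-\Delta\lambda})\ge N\}$, $\mu_1=\min\mathcal S$, and $\mu_{i+1}=\min\big(\mathcal S\cap[\mu_i+\delta^{1/4},\infty)\big)$ for $i\in[n]$.
\item Let $\hat\lambda_n$ maximize $J(e^{-\Delta\lambda})$ on $[\mu_n,\mu_n+\delta^{1/4}]$.
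\item Let $g=\frac13\min\{1,\min_{i\le n}(\mu_{i+1}-\mu_i)\}$, and let $\Gamma$ be the image of the circle $|\lambda-\hat\lambda_n|=g$ under $\lambda\mapsto e^{-\Delta\lambda}$. Put $\hat y_n=e^{\hat\lambda_nt_0}\frac1{2\pi i}\oint_\Gamma\hat F(\zeta)\,d\zeta$.
\end{enumerate}

\begin{theorem}\label{th:window}
Let $y_1\cdots y_{n+1}\ne0$ and $0<\rho<\kappa T_*$. There are $C,\delta_0>0$ such that, for all $N$ and $\delta$ with $e^{-\rho N^2}\le\delta\le\delta_0$, the procedure is well defined and
\[
|\hat\lambda_n-\lambda_n|+|\hat y_n-y_n|\le C\delta .
\]
The constants depend only on $n,t_0,T,\rho,\kappa,\upsilon$, on upper bounds for $\sup_j|\lambda_j-\kappa j^2|$ and $\sum_j|y_j|$, and on a lower bound for $\min_{j\le n+1}|y_j|$.
\end{theorem}
\begin{proof}
A small $\delta_0$ forces $N$ to be large, and we use this throughout.

\emph{Step 1: the filter.} Fix $\kappa'\in(\rho/T_*,\kappa)$, so that $\Lambda\le\kappa'N^2$. Since $\min\{\kappa x^2,\kappa'\}>\kappa'x^2$ on $(0,1)$, there is $\beta\in(0,1)$ with
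\begin{equation}\label{eq:beta}
\kappa\beta^2>\kappa',\qquad\int_0^\beta\min\{\kappa x^2,\kappa'\}\,dx>\kappa'/3 .
\end{equation}
Let $M=\lfloor\beta N\rfloor$. Then $\lambda_{M+1}\ge\Lambda$ and $\sum_j|y_j|\le N$, so Assumption \ref{as} holds. Put $\eta=\min\{(1-\beta)/4,1/(2T)\}$, $k_j=\lceil\eta Nj^{-3/2}\rceil$ and
\[
\Omega(u)=\frac{1+u+\dots+u^{k_1-1}}{k_1}\prod_{j\le M}\big(u^{k_j}-\phi_j^{k_j}\big).
\]
Its degree is at most $M+4\eta N\le N$. The lags $s_j=k_j\Delta$ satisfy $C^{-1}j^{-3/2}\le s_j\le1$ and $\sum_{j\le M}s_j\le T$.

\emph{Step 2: its norm.} For large $j$ we have $\lambda_js_j\ge\sqrt j/C$. Hence
\[
|\Omega|_1\le k_1^{-1/2}\prod_{j\le M}(1+e^{-\lambda_js_j})\le CN^{-1/2}.
\]
Since $2r\le1$ and only boundedly many $\lambda_j$ are negative,
\[
|\Omega|_{2r}\le C3^N\exp\Big(-\Delta\sum_{j\le M}\min\{\lambda_j,\Lambda\}\Big).
\]
By \eqref{eq:gap} and \eqref{eq:beta},
\[
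\sum_{j\le M}\min\{\lambda_j,\Lambda\}\ge\frac\Lambda{\kappa'N^2}\sum_{j\le M}\min\{\kappa j^2,\kappa'N^2\}-CN\ge\frac{\Lambda N}3-CN .
\]
As $t_0+2N\Delta/3\ge T_*$, we get $\epsilon|\Omega|_{2r}^2\le e^{-T_*\Lambda+CN}=\delta e^{-T_*N^{3/2}+CN}\le\delta$. Altogether,
\begin{equation}\label{eq:Om1}
\|\Omega\|^2\le CN\delta .
\end{equation}

\emph{Step 3: its values.} Let $\operatorname{Re}\lambda\le\lambda_{n+1}$ and $|\operatorname{Im}\lambda|\le1$, and put $d(\lambda)=\min\{1,\min_{j\le n+1}|\lambda-\lambda_j|\}$. At $u=e^{-\Delta\lambda}$, the averaging factor of $\Omega$ has real part at least $e^{-|\lambda_{n+1}|}\cos1$. The $j$th factor equals $e^{-\lambda s_j}(1-e^{-(\lambda_j-\lambda)s_j})$, and $\prod_j|e^{-\lambda s_j}|\ge e^{-T|\lambda_{n+1}|}$. For $j>n+1$ the bracket has modulus at least $1-e^{-\sqrt j/C}$, and these numbers have a positive infinite product. For $j\le n+1$ its modulus is at least $C^{-1}\min\{1,|\lambda-\lambda_j|\}$, because $|s_j\operatorname{Im}\lambda|\le1$. Consequently
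\begin{equation}\label{eq:Om2}
|\Omega(e^{-\Delta\lambda})|\ge d(\lambda)/C .
\end{equation}
Letting $\lambda\uparrow\lambda_j$ gives $\Delta\phi_j|\Omega'(\phi_j)|\ge1/C$ for $j\le n+1$.

\emph{Step 4: the estimates.} In this half-strip $|e^{-\Delta\lambda}|\ge4r$, since $r\le e^{-\sqrt N/C}$. Proposition \ref{prop:key}, \eqref{eq:Om1} and \eqref{eq:Om2} give
\begin{equation}\label{eq:JJ}
J(e^{-\Delta\lambda})\le\frac{CN\delta}{d(\lambda)^2}\quad(\lambda\le\lambda_{n+1}),\qquad J(\phi_j)\ge\frac N{C\delta}\quad(j\le n+1).
\end{equation}
So the closed set $\mathcal S$ contains $\lambda_1,\dots,\lambda_{n+1}$, and $d\le C\sqrt\delta$ on $\mathcal S\cap(-\infty,\lambda_{n+1}]$. By induction, $\lambda_i-C\sqrt\delta\le\mu_i\le\lambda_i$ for $i\le n+1$. The interval $[\mu_n,\mu_n+\delta^{1/4}]$ thus contains $\lambda_n$, and $d(\lambda)=|\lambda-\lambda_n|$ on it. Now $J(e^{-\Delta\hat\lambda_n})\ge J(\phi_n)$ and \eqref{eq:JJ} give $|\hat\lambda_n-\lambda_n|\le C\delta$.

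The circle $|\lambda-\hat\lambda_n|=g$ lies in the half-strip, $d\ge1/C$ on it, and $\Gamma$ winds once around $\phi_n$ and around no other node. Since $\oint_\Gamma|d\zeta|/|\zeta|=2\pi g\Delta$, \eqref{eq:F} yields
\[
|e^{-\hat\lambda_nt_0}\hat y_n-e^{-\lambda_nt_0}y_n|\le C\Delta N\delta\le C\delta .
\]
Together with the bound on $\hat\lambda_n$, this finishes the proof.
\end{proof}

\begin{remark}
The order $\delta$ is optimal, since moving $\lambda_n$ by $\delta/C$ changes $y$ by at most $\delta$ on $[0,T]$. The index $n$ is fixed here. There is thus no conflict with the ill-conditioning of recovering all $N$ modes under unstructured noise, discussed in \cite{KBG}.
\end{remark}

\section{Identification Problem: Lower Bounds}
If two systems have the same samples, every estimator errs on one of them by at least half the difference of their parameters.

\subsection{Equispaced samples}
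\begin{theorem}\label{th:lowgrid}
Let $N\Delta\ge\tau$ and $y_1\cdots y_N\neq0$. There are $\chi_1,C>0$, depending only on $\upsilon\tau$, with the following property. If $b>0$ and $b\sum_{j\le N}D_j\ell_j^2/|y_j|\le\chi_1$, then a second system \eqref{eq:pde}, with the same $p$ and $c_1,\dots,c_N$, has the same samples $y(k\Delta)$, $0\le k<2N$. Its tail differs only in that $\tilde y_{N+1}=y_{N+1}-b$, and for all $n\in[N]$
\[
\frac{b\,\ell_n^2}{C\Delta|y_n|}\le|\tilde\lambda_n-\lambda_n|\le\frac{Cb\,\ell_n^2}{\Delta|y_n|},\qquad|\tilde y_n-y_n|\le CbD_n\ell_n^2 .
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{th:fit} to $\sum_{j\le N}y_j\phi_j^k+b\phi_{N+1}^k$, and call the fit $(\tilde\lambda_j,\tilde y_j)_{j\le N}$. Adding the modified tail restores the original samples. By Lemma \ref{lem:size}(iii) and $\phi_{N+1}/\phi_n\le e^{-\upsilon\tau}$, we have $|\tilde H_n(\phi_{N+1})|\ge\phi_n\ell_n^2/C$. For small $\chi_1$ the remainder in the first bound of \eqref{eq:fit} is at most half the leading term, and the stated inequalities follow. Also $\Delta|\tilde\lambda_N-\lambda_N|\le C\chi_1<\upsilon\tau$, so $\tilde\lambda_N<\lambda_{N+1}$ and Proposition \ref{prop:real} applies.
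\end{proof}

\begin{remark}
Take any $\epsilon>0$ and a system in the setting of \eqref{eq:sharp} with $\sum_{j>N}|y_j|\le\epsilon/2$ and $|y_j|\ge\epsilon$ for $j\in[N]\setminus\{n\}$. Condition \eqref{eq:X} implies $|y_n|\ge\epsilon D_n\ell_n^2$. By Lemma \ref{lem:size}(ii), $b=\epsilon/C$ is then admissible, and both systems satisfy Assumption \ref{as} with the same $r$ and $\epsilon$. Hence no estimator improves the eigenvalue bound in \eqref{eq:sharp}, in the worst case, by more than a constant factor.
\end{remark}

\subsection{Arbitrary sampling times}
\begin{lemma}\label{lem:hciz}
Let $t_1,\dots,t_m\in[0,T]$ be distinct and let $x_1,\dots,x_{m-1}\in\mathbb R$. The span of the functions $e^{-t_k\lambda}$ contains a function $\omega(\lambda)\prod_{l<m}(\lambda-x_l)$ with $\omega>0$ and $-T\le\omega'/\omega\le0$ on $\mathbb R$.
\end{lemma}
\begin{proof}
Put $x_m=\lambda$. The Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} states that $\det(e^{-t_kx_l})$ is a nonzero constant, depending only on the $t_k$, times
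\[
\prod_{i<l}(x_l-x_i)\int_{\mathrm U(m)}\exp\Big(-\sum_{k,l}t_kx_l|\mathsf U_{kl}|^2\Big)d\mathsf U,
\]
where $d\mathsf U$ is the Haar probability measure on the unitary group. Let $\omega(\lambda)$ be the integral. The bound on $\omega'/\omega$ holds because $0\le\sum_kt_k|\mathsf U_{km}|^2\le T$. This proves the claim for distinct $x_l$. The general case follows by a limit, as the span is finite-dimensional.
\end{proof}

\begin{theorem}\label{th:lowall}
Fix $n$ and $T>0$. Suppose that all $y_j\ne0$ and $\log|y_j|=o(j^2)$. For large $N$ and any $2N$ times in $[0,T]$, a second system \eqref{eq:pde}, with the same $p$ and the same $c_j$, has the same output at these times and satisfies
\[
\sum_j\big(|\tilde\lambda_j-\lambda_j|+|\tilde y_j/y_j-1|\big)\le2^{-N},\qquad|\tilde\lambda_n-\lambda_n|\ge e^{-(\kappa T+o(1))N^2}.
\]
The term $o(1)$ does not depend on the times.
\end{theorem}
\begin{proof}
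We may assume that the times $t_k$ are distinct. Let $\mathcal V$ be the span of the $e^{-t_k\lambda}$, and let $\xi=\lambda_{N+1}$. For points $x_j$ with $|x_j-\lambda_j|\le\upsilon$, $j\in[N]$, put $P_j(\lambda)=\prod_{i\ne j}(\lambda-x_i)/(x_j-x_i)$. Lemma \ref{lem:hciz}, with $m=2N$ and $m=2N-1$, provides the elements
\[
\tilde G_j=(\lambda-x_j)P_j^2\tilde\omega_j,\qquad E_j=P_j^2\omega_j,\qquad G_j=E_j-E_j'(x_j)\tilde G_j
\]
of $\mathcal V$. Here $\tilde\omega_j$ and $\omega_j$ equal $1$ at $x_j$ and have logarithmic derivatives in $[-T,0]$. The $G_j,\tilde G_j$ form the basis of $\mathcal V$ dual to the functionals $f(x_j),f'(x_j)$, so they depend smoothly on the $x_j$.

By \eqref{eq:gap}, $|x_i-x_j|\ge\upsilon|i^2-j^2|/3$ and $\xi-x_i\ge\upsilon N(N+1-i)/3$, while all these differences are at most $CN^2$. Moreover,
\[
\prod_{i\in[N]\setminus\{j\}}|i^2-j^2|=\frac{(N-j)!\,(N+j)!}{2j^2}\ge\frac{(N!)^2}{2N^2}.
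\]
Thus $C^{-N}\le|P_j(\xi)|\le C^N$ and $|E_j'(x_j)|\le CN$. Since $\xi>x_j$, there is $C_0\ge1$, independent of $N$ and of the times, with
\begin{equation}\label{eq:G}
|G_j(\xi)|+|\tilde G_j(\xi)|\le C_0^N,\qquad\tilde G_n(\xi)\ge C_0^{-N}e^{-T\lambda_{N+1}}.
\end{equation}

Starting from $(a_j,x_j)=(y_j,\lambda_j)$, solve $a_j'(s)=G_j(\xi)$ and $a_j(s)x_j'(s)=\tilde G_j(\xi)$ up to
\[
s=b:=(4C_0)^{-N}\min_{j\le N+1}|y_j| .
\]
By \eqref{eq:G}, both $|a_j/y_j-1|$ and $|x_j-\lambda_j|$ stay below $2\cdot4^{-N}$, so the solution exists on $[0,b]$. For $f\in\mathcal V$, the quantity $\sum_ja_jf(x_j)-sf(\xi)$ is constant in $s$. Hence replacing the first $N$ modes by $(a_j(b),x_j(b))$, and $y_{N+1}$ by $y_{N+1}-b$, preserves all samples. Proposition \ref{prop:real} supplies the second system. Finally, $x_n'$ has constant sign, so
\[
|x_n(b)-\lambda_n|\ge\frac{b\,C_0^{-N}e^{-T\lambda_{N+1}}}{2|y_n|}=e^{-(\kappa T+o(1))N^2}.\qedhere
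\]
\end{proof}

\begin{corollary}\label{cor}
Fix $n$, $T$ and a system as in Theorem \ref{th:lowall}. Consider the class of systems with the same $p$ and with $\sum_j(|\tilde\lambda_j-\lambda_j|+|\tilde y_j/y_j-1|)\le\min\{\upsilon,1/2\}$. Over this class, the minimax error for the $n$th eigenvalue from $2N$ exact samples equals
\[
e^{-(\kappa T/3+o(1))N^2}\quad\text{for the times }\frac{kT}{2N-1},\qquad\quad e^{-(\kappa T+o(1))N^2}\quad\text{for the best times in }[0,T].
\]
The second value is unchanged if each time may depend on the samples already taken.
\end{corollary}
\begin{proof}
The constants of Theorem \ref{th:window} are uniform over the class. Apply it with $\delta=e^{-\rho N^2}$ and $\rho$ close to $\kappa T_*$, first with $t_0=0$ and then with $t_0$ close to $T$. This gives both upper bounds.

On the uniform grid, Lemma \ref{lem:size}(i) gives $\ell_n^2=e^{-(\kappa T/3+o(1))N^2}$. The first lower bound follows from Theorem \ref{th:lowgrid} with $b=e^{-N}\min_{j\le N+1}|y_j|$, whose second system lies in the class for large $N$ by Lemma \ref{lem:size}(ii). For the second lower bound, run the sampling rule on the fixed system and apply Theorem \ref{th:lowall} to the times it selects. The second system returns the same samples, so the rule selects the same times for it.
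\end{proof}

\begin{thebibliography}{99}
\bibitem{Chr} P.~Christofides, \emph{Nonlinear and Robust Control of PDE Systems}. Springer, 2001.
\bibitem{RS} W.~Rundell and P.~E. Sacks, ``Reconstruction techniques for classical inverse Sturm--Liouville problems,'' \emph{Math. Comp.}, vol.~58, pp.~161--183, 1992.
\bibitem{KGB} R.~Katz, G.~Giordano, and D.~Batenkov, ``Data-driven identification of reaction-diffusion dynamics from finitely many non-local noisy measurements by exponential fitting,'' arXiv:2404.09503, 2024. See also \emph{IFAC J. Systems and Control}, vol.~35, 100350, 2026.
\bibitem{KGBdelay} R.~Katz, G.~Giordano, and D.~Batenkov, ``Data-driven delay estimation in reaction-diffusion systems via exponential fitting,'' \emph{IFAC-PapersOnLine}, vol.~58, no.~27, pp.~102--107, 2024.
\bibitem{KBG} R.~Katz, D.~Batenkov, and G.~Giordano, ``Separation-free exponential fitting with structured noise, with applications to inverse problems in parabolic PDEs,'' arXiv:2512.14301, 2025.
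\bibitem{Saad} Y.~Saad, ``On the rates of convergence of the Lanczos and the block-Lanczos methods,'' \emph{SIAM J. Numer. Anal.}, vol.~17, pp.~687--706, 1980.
\bibitem{Wag} M.~L. Wagman, ``Lanczos, the transfer matrix, and the signal-to-noise problem,'' arXiv:2406.20009, 2024.
\bibitem{OSU} J.~Ostmeyer, A.~Sen, and C.~Urbach, ``On the equivalence of Prony and Lanczos methods for Euclidean correlation functions,'' arXiv:2411.14981, 2024.
\bibitem{Capon} J.~Capon, ``High-resolution frequency-wavenumber spectrum analysis,'' \emph{Proc. IEEE}, vol.~57, pp.~1408--1418, 1969.
\bibitem{SAB} D.~Scieur, A.~d'Aspremont, and F.~Bach, ``Regularized nonlinear acceleration,'' in \emph{Advances in Neural Information Processing Systems}, vol.~29, 2016.
\bibitem{Nut} J.~Nuttall, ``The convergence of Pad\'e approximants of meromorphic functions,'' \emph{J. Math. Anal. Appl.}, vol.~31, pp.~147--153, 1970.
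\bibitem{FR} H.~O. Fattorini and D.~L. Russell, ``Exact controllability theorems for linear parabolic equations in one space dimension,'' \emph{Arch. Rational Mech. Anal.}, vol.~43, pp.~272--292, 1971.
\bibitem{FP} C.~T. Fulton and S.~A. Pruess, ``Eigenvalue and eigenfunction asymptotics for regular Sturm--Liouville problems,'' \emph{J. Math. Anal. Appl.}, vol.~188, pp.~297--340, 1994.
\bibitem{PT} J.~P\"oschel and E.~Trubowitz, \emph{Inverse Spectral Theory}. Academic Press, 1987.
\bibitem{HC} Harish-Chandra, ``Differential operators on a semisimple Lie algebra,'' \emph{Amer. J. Math.}, vol.~79, pp.~87--120, 1957.
\bibitem{IZ} C.~Itzykson and J.-B. Zuber, ``The planar approximation. II,'' \emph{J. Math. Phys.}, vol.~21, pp.~411--421, 1980.
\end{thebibliography}
\end{document}
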